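\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathbb A}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{\mathrm T}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Dirichlet simplex tensors: robustness threshold, global convergence, and complex eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eigenvector of a symmetric tensor is robust when the Jacobian of the tensor power method at it has spectral radius less than one. Wang recently proved that, apart from three exceptional cases, the robust real eigenvectors of a regular simplex tensor are its frame vectors. That work left open the extensions to Dirichlet distributions and to complex eigenvectors. We obtain both. For the whitened $m$th central moment tensor of any Dirichlet distribution on any simplex, we show that the robust eigenvectors are exactly the vertex directions if and only if every mean weight is below a threshold. The threshold depends only on $m$ and the concentration. It equals $1/4$ for $m=3$, equals $1/3$ for $m=4$, and lies strictly between $1/3$ and $1/2$ for $m\ge5$. Wang's theorem is the case of equal weights and zero concentration. For even $m$ and weights below the threshold, the power method converges from every start, and almost every start leads to a vertex direction. Finally, we prove that a regular simplex tensor has no further robust eigenvectors over the complex field.
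\end{abstract}

\section{Introduction}

Eigenpairs of symmetric tensors were introduced by Lim \cite{lim} and Qi \cite{qi}, and the tensor power method is the basic algorithm for computing them. For an orthogonally decomposable tensor, its attracting fixed points are the generating vectors \cite{AGHKT}. Muller, Robeva and Usevich \cite{MRU} conjectured the same for the regular simplex tensor, which is generated by $n$ equiangular vectors in $\R^{n-1}$. They also found the regions of convergence for $n=3$ and even order. Czapli\'nski, Raasch and Steinberg \cite{CRS} described the real eigenvectors and settled their robustness for $n=3$. Wang \cite{Wang} (see also \cite{WGZ}) proved the conjecture for all $n\ge3$ and all orders $m\ge3$, except for $(m,n)=(3,3),(3,4),(4,3)$, where no eigenvector is robust.

The last section of \cite{Wang} raises two further problems. The first is to replace the vertices by a Dirichlet distribution inside the simplex, as is usual in topic models and remote sensing. Simulations reported there suggest that the eigenstructure is unchanged. The second is to treat complex eigenvectors. Our contributions are as follows.

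\begin{itemize}
\item We solve the Dirichlet problem in every order and dimension. The parameters need not be equal, and we give a necessary and sufficient condition for the robust eigenvectors to be the vertex directions (Theorem \ref{main}).
\item In even order we strengthen local attraction to convergence from almost every start (Theorem \ref{global}). This includes the regular simplex tensor in every dimension.
\item We classify the robust complex eigenvectors of the regular simplex tensor, including the isotropic ones (Theorem \ref{complex}).
\end{itemize}

Section \ref{pre} gives the definitions and main theorems, and compares them with earlier work. Section \ref{relation} links robustness to local maximality. Section \ref{landscape} states the optimization landscape, and Section \ref{landproof} proves it. Section \ref{mainproof} proves the main theorems, and Section \ref{future} lists open questions.

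\section{Preliminaries}\label{pre}

Throughout, $m,n\ge3$. We write $e_j$ for the coordinate vectors, $\one$ for the all-ones vector, $z^{\circ m}$ for the $m$th outer power, and $(x)_k=x(x+1)\cdots(x+k-1)$. The coefficient of $t^k$ in a power series is denoted by $[t^k]$. Divided differences are written $\varphi[x_0,\dots,x_j]$. Repeated nodes are allowed, so $\varphi[x,x]=\varphi'(x)$.

\subsection{Robust eigenpairs of symmetric tensors}

Let $\cS$ be a real symmetric tensor of order $m$, and let $\cS v^j$ be its contraction with $j$ copies of $v$. A real unit vector $v$ is an eigenvector with eigenvalue $\lambda$ if $\cS v^{m-1}=\lambda v$. Equivalently, $v$ is a critical (KKT) point of $\cS v^m$ on the unit sphere. The tensor power method iterates
\[
\Phi(v)=\cS v^{m-1}/\|\cS v^{m-1}\|.
\]

\begin{definition}[Robust eigenvector]
An eigenvector $v$ is \emph{robust} if $\lambda\ne0$ and the operator $J=\frac{m-1}{\lambda}\cS v^{m-2}$ on $v^\perp$ has spectral radius less than one.

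A complex vector $v\ne0$ with $\cS v^{m-1}=\lambda v$ is \emph{robust} if $\lambda\neq0$ and the operator induced by $\frac{m-1}{\lambda}\cS v^{m-2}$ on the quotient by $\C v$ has spectral radius less than one.
\end{definition}

The real definition is that of \cite{Wang}. In the complex one, the operator is the differential of the power method on projective space. Both depend only on the line through $v$, and they agree for real $v$. Eigenvectors are real unless stated otherwise.

\subsection{Dirichlet simplex frame and tensor}

Fix weights $p_1,\dots,p_n>0$ with sum one and a concentration $\kappa\ge0$. For $\kappa>0$, let $X$ have the Dirichlet distribution with parameters $\kappa p_1,\dots,\kappa p_n$. For $\kappa=0$, take the limiting distribution, in which $X=e_i$ with probability $p_i$.

\begin{definition}[Dirichlet simplex tensor]
Let $z_1,\dots,z_n\in\R^{n-1}$ satisfy
\begin{equation}\label{frame}
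\sum_i p_iz_i=0,\qquad \sum_i p_iz_iz_i^\T=I.
\end{equation}
The \emph{Dirichlet simplex tensor} and its \emph{vertex directions} are
\[
\cS_{p,\kappa}=\E\Big(\sum_i X_iz_i\Big)^{\circ m},\qquad w_i=z_i/\|z_i\|.
\]
\end{definition}

For any affinely independent $y_1,\dots,y_n\in\R^{n-1}$, the point $\sum X_iy_i$ has mean $\bar y=\sum p_iy_i$ and covariance $(\kappa+1)^{-1}\sum p_i(y_i-\bar y)(y_i-\bar y)^\T$. Centering and whitening therefore bring every Dirichlet distribution on every simplex to the form \eqref{frame}, up to a scalar. If $p_i=1/n$ and $\kappa=0$, the $w_i$ form a regular simplex frame, and $\cS_{p,0}$ is a positive multiple of the regular simplex tensor $\sum w_i^{\circ m}$.

For $i\ne j$, let $\A_{ij}$ be the open arc of unit vectors $sw_i-tw_j$ with $s,t>0$.

\subsection{Main focus of this work}

\begin{theorem}\label{main}
For every $m\ge3$ and $\kappa\ge0$ there is a number $p_*=p_*(m,\kappa)$, with
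\begin{equation}\label{range}
p_*=\tfrac14\ \ (m=3),\qquad p_*=\tfrac13\ \ (m=4),\qquad \tfrac13<p_*<\tfrac12\ \ (m\ge5),
\end{equation}
such that the following hold for $\cS_{p,\kappa}$, for all $n\ge3$ and all weights $p$.
\begin{enumerate}
\item[(1)] Each $w_j$ is an eigenvector. It is robust if and only if $p_j<p_*$.
\item[(2)] If $m$ is odd, every robust eigenvector is one of the $\pm w_j$.
\item[(3)] If $m$ is even, a robust eigenvector other than the $\pm w_j$ must lie on an arc $\A_{ij}$ with $\max(p_i,p_j)>p_*$.
\end{enumerate}
In particular, the robust eigenvectors are exactly $w_1,\dots,w_n$, up to sign, if and only if $\max_jp_j<p_*$.
\end{theorem}

For $m\ge4$, the threshold is given by the unique zero of \eqref{eventhr} or \eqref{oddthr} below, according to the parity of $m$. Comparing $1/n$ with \eqref{range} gives the following.

\begin{corollary}\label{cor}
Let $p_i=1/n$ and $\kappa\ge0$. If $(m,n)\in\{(3,3),(3,4),(4,3)\}$, then $\cS_{p,\kappa}$ has no robust eigenvector. Otherwise its robust eigenvectors are exactly $w_1,\dots,w_n$, up to sign.
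\end{corollary}

The case $\kappa=0$ is the main theorem of \cite{Wang}. The case $\kappa=n$ is the uniform distribution on a simplex.

\begin{theorem}\label{global}
Let $m$ be even and $\max_jp_j<p_*$. The power method for $\cS_{p,\kappa}$ converges from every unit vector $v_0$. Suppose that $l\mapsto z_l^\T v_0$ has a unique maximizer $i$ and a unique minimizer $j$. Then the limit is $w_i$, or $-w_j$, or the unique eigenvector on $\A_{ij}$. For almost every $v_0$ the limit is $w_i$ or $-w_j$.
\end{theorem}

\begin{theorem}\label{complex}
If $(m,n)\in\{(3,3),(3,4),(4,3)\}$, the regular simplex tensor has no robust complex eigenvector. Otherwise its robust complex eigenvectors are exactly the nonzero multiples of $w_1,\dots,w_n$.
\end{theorem}

(1) Existing works. Besides \cite{MRU,CRS,Wang}, the closest results concern the uniform distribution. Anderson, Goyal and Rademacher \cite[Section 6]{AGR} showed that the local maxima of its third moment are the vertex directions. Eitan \cite{Eitan} showed that ratios of its moments attain their maximum on the closures of the arcs $\A_{ij}$. Brazitikos and Pandis \cite{BP} found the global maximizers of its even moments. They also used divided differences to show that extrema have at most three distinct coordinates \cite[Propositions 3.3 and 5.4]{BP}, and we use the same device in Lemma \ref{levels}. The coordinates of Section \ref{reform} and the passage through local maximality are taken from \cite{Wang}.

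(2) Difficulties. The proof in \cite{Wang} relies on a separable objective. For $\kappa>0$ separability is lost. For example, when $m=6$ the objective below equals
\[
\pi_6/6+\kappa(\pi_4/8+\pi_3^2/18)+\kappa^2/48,\qquad \pi_k=\textstyle\sum_i p_iu_i^k .
\]
Moreover, additional robust eigenvectors do exist for some weights (Remark \ref{spurious}). To exclude them up to the exact threshold, we bound the number of real zeros of a binary form (Lemma \ref{zeros}). Over $\C$ there is no notion of local maximum, and we use a trace inequality instead.

\section{Relation between robust and locally maximized eigenpairs}\label{relation}

At an eigenvector $v$, the Hessian of $\frac1m\cS v^m$ on the sphere is the quadratic form
\[
Q(h)=(m-1)h^\T(\cS v^{m-2})h-\lambda\|h\|^2,\qquad h\in v^\perp .
\]
The first part of the next lemma is contained in \cite[Section 3]{Wang}.

\begin{lemma}\label{rel}
If $\lambda>0$ and $v$ is robust, then $Q$ is negative definite. For $\cS_{p,\kappa}$ with $m$ even, $\lambda>0$ and $J\succeq0$ at every eigenvector, and $v$ is robust if and only if $Q$ is negative definite.
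\end{lemma}

\begin{proof}
The operator $J$ is symmetric, and $h^\T Jh=\|h\|^2+Q(h)/\lambda$. For even $m$, the function $\cS_{p,\kappa}v^m=\E(\sum X_iz_i^\T v)^m$ is convex, and positive for $v\ne0$.
\end{proof}

\section{Optimization landscape}\label{landscape}

\begin{theorem}\label{land}
Consider $\cS_{p,\kappa}v^m$ on the unit sphere.
\begin{enumerate}
\item[(1)] Let $m$ be odd. Then $Q$ is negative definite at each $w_j$, and has a positive direction at every other eigenvector.
\item[(2)] Let $m$ be even. Then $Q$ is negative definite at $\pm w_j$ if and only if $p_j<p_*$. It has a positive direction at every other eigenvector that lies on no arc $\A_{ij}$. If $p_i,p_j<p_*$, then $\A_{ij}$ contains exactly one eigenvector, and $Q$ is positive there in the direction of the arc.
\end{enumerate}
\end{theorem}

\section{Proof for Theorem \ref{land}}\label{landproof}

We first express the gradient and Hessian through one univariate polynomial. This shows that a critical point has at most three distinct coordinates. Only the vertices and the arcs then need further study. The two longer computations are deferred to Section \ref{lemmas}.

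\subsection{Model reformulation}\label{reform}

Put $u_i=z_i^\T v$. By \eqref{frame}, the map $v\mapsto u$ is an isometry onto
\[
\HH=\Big\{u\in\R^n:\sum p_iu_i=0\Big\},\qquad \langle u,h\rangle=\sum p_iu_ih_i .
\]
We identify the two spaces. Then $w_j=(e_j-p_j\one)/\sqrt{p_j(1-p_j)}$.

For positive parameters $\alpha_i$ with sum $|\alpha|$, and $Y$ Dirichlet distributed with these parameters, set
\begin{equation}\label{gen}
C_k(\alpha;y):=[t^k]\prod_i(1-ty_i)^{-\alpha_i}=\frac{(|\alpha|)_k}{k!}\,\E\Big(\sum_i y_iY_i\Big)^k .
\end{equation}
This classical identity \cite{Carlson} follows by expanding both sides, since $\E\prod Y_i^{k_i}=\prod(\alpha_i)_{k_i}/(|\alpha|)_k$ when $\sum k_i=k$. Equal variables $y_i$ can be merged by adding their parameters.

A positive rescaling of the tensor changes none of our statements. We may therefore take the objective $\frac1m\cS_{p,\kappa}v^m$ to be
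\begin{equation}\label{F}
F(u)=\kappa^{-1}C_m(\kappa p;u)\quad(\kappa>0),\qquad F(u)=\frac1m\sum p_iu_i^m\quad(\kappa=0).
\end{equation}
Define the polynomial
\[
\varphi(x)=\varphi_u(x)=[t^{m-1}]\,(1-tx)^{-1}\prod_i(1-tu_i)^{-\kappa p_i}.
\]
The divided difference of $x\mapsto(1-tx)^{-1}$ at $x_0,\dots,x_j$ is $t^j\prod_l(1-tx_l)^{-1}$. Hence
\begin{equation}\label{dd}
\varphi[x_0,\dots,x_j]=[t^{m-1-j}]\prod_l(1-tx_l)^{-1}\prod_i(1-tu_i)^{-\kappa p_i}.
\end{equation}
This vanishes for $j>m-1$. By \eqref{gen}, we obtain the following form of Hunter's positivity theorem \cite{Hunter}:
\begin{equation}\label{pos}
\varphi[x_0,\dots,x_j]>0\quad\text{if $m-1-j\ge0$ is even and some $x_l\ne0$.}
\end{equation}
Differentiating \eqref{F} in $\R^n$ gives, for every $\kappa\ge0$,
\begin{equation}\label{der}
\partial_iF=p_i\varphi(u_i),\qquad \partial_i\partial_jF=\delta_{ij}p_i\varphi'(u_i)+\kappa p_ip_j\varphi[u_i,u_j].
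\end{equation}
The gradient of $F$ in $\HH$ thus has coordinates $G(u)_i=\varphi(u_i)-\sum_jp_j\varphi(u_j)$, and $\Phi=G/\|G\|$.

\subsection{Structure of all KKT points}

A unit vector $u\in\HH$ is an eigenvector with eigenvalue $\lambda$ exactly when, for some $\beta$, all its coordinates are roots of
\[
\psi(x)=\varphi_u(x)-\lambda x-\beta .
\]
A \emph{level} of $u$ is a maximal set $L$ of indices on which $u$ takes one value $x_L$. Every unit vector with two levels is an eigenvector, since a line passes through any two points. In particular each $w_j$ is an eigenvector.

At an eigenvector, $\varphi[u_i,u_j]$ equals $\lambda$ if $u_i\ne u_j$, and $\lambda+\psi'(u_i)$ if $u_i=u_j$. A tangent vector $h$ satisfies $\sum p_ih_i=0$, so \eqref{der} gives
\begin{equation}\label{Q}
Q(h)=\sum_L\psi'(x_L)\Big[\sum_{i\in L}p_ih_i^2+\kappa\Big(\sum_{i\in L}p_ih_i\Big)^2\Big].
\end{equation}

\begin{lemma}\label{levels}
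Let $u$ be an eigenvector.
\begin{enumerate}
\item[(1)] If $m$ is odd, $u$ has two values $b<a$, and $\psi'(b)<0<\psi'(a)$.
\item[(2)] If $m$ is even, either $u$ has two values $b<a$ and $\psi'(a)+\psi'(b)>0$, or $u$ has three values $x_1<x_2<x_3$, at which $\psi'$ has the signs $+,-,+$.
\item[(3)] If a level $L$ has $|L|\ge2$ and $\psi'(x_L)>0$, then $Q$ has a positive direction.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero element of $\HH$ has at least two values. Divided differences of $\psi$ and $\varphi$ agree on three or more nodes, and those of $\psi$ vanish on distinct roots. So \eqref{pos} allows at most two values for odd $m$, and at most three for even $m$.

For two values we have
\begin{equation}\label{two}
\psi'(a)=(a-b)\varphi[a,a,b],\qquad \psi'(b)=-(a-b)\varphi[a,b,b].
\end{equation}
Their sum is $(a-b)^2\varphi[a,a,b,b]$. For three values, Newton's interpolation formula gives
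\begin{equation}\label{three}
\psi(x)=(x-x_1)(x-x_2)(x-x_3)\,q(x),\qquad q(x)=\varphi[x_1,x_2,x_3,x].
\end{equation}
Now (1) and (2) follow from \eqref{pos}. For (3), take $h\ne0$ supported on $L$ with $\sum p_ih_i=0$. This vector is tangent, and $Q(h)>0$ by \eqref{Q}.
\end{proof}

For three values, let $P_l$ be the total weight of the level of $x_l$, and put $c_l=\prod_{l'\ne l}(x_l-x_{l'})^{-1}$. Then $c_2<0<c_1,c_3$ and $\sum c_l=\sum c_lx_l=0$. So the vector $h$ that equals $c_l/P_l$ on the $l$th level is tangent. Since $\psi'(x_l)=q(x_l)/c_l$, equation \eqref{Q} becomes
\begin{equation}\label{Q3}
Q(h)=\sum_{l=1}^3c_l\,q(x_l)\,(\kappa+1/P_l).
\end{equation}

\subsection{Local optimality at the vertices and on the arcs}

Consider a vertex $w_j$, and write $p$ for its weight $p_j$. Its two values are
\[
a=\sqrt{(1-p)/p},\qquad b=-1/a,
\]
with total weights $p$ and $1-p$. Thus $\varphi$ depends only on $m$, $\kappa$ and $p$. Tangent vectors satisfy $h_j=0$. By \eqref{Q} and \eqref{two},
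\begin{equation}\label{vertex}
\lambda=\varphi[a,b],\qquad Q(h)=-(a-b)\varphi[a,b,b]\,\|h\|^2 .
\end{equation}

\begin{lemma}\label{threshold}
There is a number $p_*(m,\kappa)$ satisfying \eqref{range} such that a vertex of weight $p$ is robust if and only if $p<p_*$. For even $m$, this is also equivalent to $\varphi[a,b,b]>0$.
\end{lemma}

The arc $\A_{ij}$ consists of the unit vectors with three levels, the top one being $\{i\}$ and the bottom one $\{j\}$. On the plane spanned by $w_i$ and $w_j$, both $F$ and the inner product coincide with those of the model with $n=3$ and weights
\[
(P_1,P_2,P_3)=(p_j,\ 1-p_i-p_j,\ p_i).
\]
The arc becomes $\{u_1<u_2<u_3\}$.

In the model with $n=3$, parametrize the unit circle by arc length as $u(\theta)$. The vector $(P_lu_l')_l$ is orthogonal to $\one$ and to $u$ in the usual sense. For a suitable orientation it equals $\sigma(u_3-u_2,\,u_1-u_3,\,u_2-u_1)$, where $\sigma=\sqrt{P_1P_2P_3}$. Consequently, for any smooth function $\chi$,
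\begin{equation}\label{rot}
\sum_lP_lu_l'\,\chi(u_l)=\Delta(u)\,\chi[u_1,u_2,u_3],\qquad \Delta(u)=\sigma(u_2-u_1)(u_3-u_1)(u_3-u_2).
\end{equation}
Taking $\chi=\varphi_u$ and using \eqref{dd} and \eqref{der}, we obtain
\begin{equation}\label{factor}
\frac{d}{d\theta}F(u(\theta))=\Delta(u)\,g(u),\qquad g(u)=C_{m-3}(\kappa P+\one;u).
\end{equation}
The zeros of $\Delta$ are the six points $\pm w_l$. They cut the circle into six arcs, one for each ordering of the coordinates. Each arc joins some $w_l$ to some $-w_{l'}$.

\begin{lemma}\label{zeros}
Let $m$ be even. For any positive weights $P_1,P_2,P_3$ with sum one, either $g$ vanishes identically on $\HH$, or it has at most six zeros on the circle, counted with multiplicity.
\end{lemma}

\begin{lemma}\label{arc}
Let $m$ be even and $P_1,P_3<p_*$. Then $F$ has exactly one critical point on the arc $\{u_1<u_2<u_3\}$, and its second derivative along the arc is positive there.
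\end{lemma}

\begin{proof}
By Lemma \ref{threshold} and \eqref{vertex}, the endpoints $-w_1$ and $w_3$ are strict local maxima. So $F$ attains its minimum over the closed arc at an interior point.

Suppose first that $P_2\ge p_*$. Then $P_2>\max(P_1,P_3)$. At any critical point on the arc, $q(x_l)>0$ by \eqref{pos}, and \eqref{Q3} gives
\[
Q(h)>(\kappa+1/P_2)\sum_lc_lq(x_l)=(\kappa+1/P_2)\,\varphi[x_1,x_1,x_2,x_2,x_3,x_3]\ge0 .
\]
The last divided difference is zero for $m=4$, and positive for $m\ge6$ by \eqref{pos}. Every critical point on the arc is thus a nondegenerate minimum, so there is only one.

Suppose now that $P_2<p_*$. The number $g(w_l)$ is the value of $\varphi[a,b,b]$ at that vertex, so $g(w_l)>0$ for $l=1,2,3$. As $g$ is odd, it changes sign on each of the six arcs. By Lemma \ref{zeros} it has exactly one zero on each, and that zero is simple. By \eqref{factor}, the interior minimum is the only critical point on the arc, and it is nondegenerate.
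\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{land}]
Let $m$ be odd. By Lemma \ref{levels}, $Q$ has a positive direction unless the top level is a single index, that is, unless $u=w_j$ for some $j$. At $w_j$ it is negative definite by \eqref{vertex} and \eqref{pos}.

Let $m$ be even, and suppose that $Q$ has no positive direction. If $u$ has two levels, Lemma \ref{levels} shows that one of them is a single index, so $u=\pm w_j$. If $u$ has three levels, both extreme levels are single indices, so $u$ lies on some $\A_{ij}$.

The assertion about vertices follows from \eqref{vertex} and Lemma \ref{threshold}. Finally, $G$ maps the plane spanned by $w_i,w_j$ into itself, because equal coordinates of $u$ give equal coordinates of $G(u)$. The eigenvectors on $\A_{ij}$ are therefore exactly the critical points of $F$ along that arc, and Lemma \ref{arc} applies.
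\end{proof}

\subsection{Proof of the developed lemmas}\label{lemmas}

\subsubsection{Proof of Lemma \ref{threshold}}

For $m=3$ we have $\varphi(x)=x^2+\text{const}$. The vertex is robust exactly when $|2b|<|a+b|$, which means $p<1/4$. From now on let $m\ge4$.

We use $a\in(0,\infty)$ as the parameter. It decreases as $p$ increases, while $b=-1/a$ and $\gamma=a+b$ increase with $a$. Put $B=\kappa(1-p)$ and
\[
W_a(r)=(1+ar)^{\kappa p}(1+br)^{B}\quad(b<r<a),\qquad I_j=\int r^jW_a(r)\,dr,
\]
with $W_a=0$ outside $(b,a)$. On this interval $(1+ar)(1+br)=1+\gamma r-r^2$, and
\begin{equation}\label{logW}
\log W_a(r)=-\kappa\int_0^r\frac{s\,ds}{1+\gamma s-s^2}.
\end{equation}
Both endpoints of the support move to the right as $a$ grows. Together with \eqref{logW}, this shows that
\begin{equation}\label{mono}
r\,(W_{a'}(r)-W_a(r))\ge0\qquad(a'>a,\ r\in\R).
\end{equation}

By \eqref{dd}, we have $\varphi[a,b]=C_{m-2}(\kappa p+1,B+1;a,b)$ and $\varphi[a,b,b]=C_{m-3}(\kappa p+1,B+2;a,b)$. In \eqref{gen} substitute $Y_1=p(1+ar)$ and $Y_2=(1-p)(1+br)$, so that $aY_1+bY_2=r$. The first beta density becomes $W_a/I_0$. The second is the first multiplied by $(\kappa+2)Y_2/(B+1)$. Since $(a-b)(1-p)=a$, we get
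\begin{equation}\label{ints}
\varphi[a,b]=c\,I_{m-2},\qquad (a-b)\varphi[a,b,b]=c\,\frac{m-2}{B+1}\,(aI_{m-3}-I_{m-2}),
\end{equation}
where $c=(\kappa+2)_{m-2}/((m-2)!\,I_0)>0$.

\medskip\noindent\emph{Even $m$.} By Lemma \ref{rel} and \eqref{vertex}, robustness is equivalent to $\varphi[a,b,b]>0$. By \eqref{ints}, this number has the sign of
\begin{equation}\label{eventhr}
M(a)=\int r^{m-3}(1+br)W_a(r)\,dr .
\end{equation}
For $a'>a$ and $b'=-1/a'$,
\[
M(a')-M(a)=\int r^{m-3}(1+b'r)(W_{a'}-W_a)\,dr+(b'-b)I_{m-2}>0 .
\]
Here we used \eqref{mono} and the fact that $1+b'r\ge0$ on both supports. So $M$ is continuous and strictly increasing.

At $p=1/2$ the function $W_1$ is even, and $M=-I_{m-2}<0$. At $p=1/3$ the pair $(a,b)$ is a positive multiple of $(2,-1)$. Then $\varphi[a,b,b]$ has the sign of
\[
[t^{m-3}]\big((1-2t)(1+t)^2\big)^{-(\kappa/3+1)}=[t^{m-3}](1-3t^2-2t^3)^{-(\kappa/3+1)} .
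\]
This is zero for $m=4$ and positive for $m\ge6$, which proves the even case.

\medskip\noindent\emph{Odd $m\ge5$.} Put $k=m-2$. Now $\varphi[a,b,b]>0$ by \eqref{pos}. By \eqref{vertex}, when $\lambda\ne0$ the operator $J$ is the scalar $1-(a-b)\varphi[a,b,b]/\varphi[a,b]$. Robustness is therefore equivalent to $(a-b)\varphi[a,b,b]<2\varphi[a,b]$. By \eqref{ints}, this says that
\begin{equation}\label{oddthr}
D(a)=(2B+k+2)I_k-kaI_{k-1}
\end{equation}
is positive.

Integrate the derivative of $r^{j-1}(1+\gamma r-r^2)W_a(r)$ over $(b,a)$. The boundary terms vanish, and \eqref{logW} gives
\begin{equation}\label{rec}
(\kappa+j+1)I_j=j\gamma I_{j-1}+(j-1)I_{j-2}\qquad(j\ge1),
\end{equation}
where the last term is absent for $j=1$. Set
\[
N_b(r)=(k-1)+2kbr+\big(\kappa+1+(k+2)b^2\big)r^2 .
\]
This quadratic is nonnegative on $\R$, because $k^2\le(k-1)(k+2)$. Using \eqref{rec} with $j=k$, and $1+b^2=1/(1-p)$, we find
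\[
\int r^{k-2}N_b(r)W_a(r)\,dr=(1+b^2)D(a).
\]

Suppose that $D(a)=0$. Then $I_k>0$ and $kI_{k-1}\ge(k+2)|b|I_k$. For $a'>a$ and $b'=-1/a'$, inequality \eqref{mono} yields
\begin{align*}
(1+b'^2)D(a')&\ge\int r^{k-2}N_{b'}W_a\,dr=(b'-b)\big[2kI_{k-1}+(k+2)(b+b')I_k\big]\\
&\ge(k+2)(b'-b)^2I_k>0,
\end{align*}
where the $I_j$ are taken at $a$. Thus $D$ has at most one zero, and is positive to the right of it. At $p=1/2$ we have $D=-kI_{k-1}<0$. It remains to show that $D>0$ at $p=1/3$.

There $a^2=2$, $a\gamma=1$ and $B=2\kappa/3$. By \eqref{rec}, all $I_j$ are positive, and the ratios $y_j=aI_j/I_{j-1}$ satisfy
\[
y_1=\frac1{\kappa+2},\qquad (\kappa+j+1)y_j=j+\frac{2(j-1)}{y_{j-1}}\quad(j\ge2).
\]
In particular $y_2=2$. If $j\ge2$ and $y_j\le2$, then $y_{j+1}\ge(2j+1)/(\kappa+j+2)$, and hence
\[
(\kappa+j+3)y_{j+2}\le\kappa+2j+4+\frac{\kappa+j+2}{2j+1}<2(\kappa+j+3).
\]
So $y_j\le2$ for all even $j$, and $y_k\ge(2k-1)/(\kappa+k+1)$. Therefore
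\[
\frac{aD(a)}{I_{k-1}}=\Big(\frac{4\kappa}3+k+2\Big)y_k-2k\ \ge\ \frac{(k-2)(1+2\kappa/3)}{\kappa+k+1}>0 .
\]
This completes the proof. \qed

\subsubsection{Proof of Lemma \ref{zeros}}

Let $k=m-3$, which is odd, and assume $g\not\equiv0$. For $k=1$ the claim is clear, so let $k\ge3$. In \eqref{gen} substitute $Y_l=P_l(1+\zeta_l)$ with $\zeta\in\HH$. For $y\in\HH$ this gives
\[
g(y)=c\int_{\HH}\langle y,\zeta\rangle^kW(\zeta)\,d\zeta,\qquad c>0.
\]
Here $W(\zeta)=\prod_l(1+\zeta_l)^{\kappa P_l}$ if all $\zeta_l>-1$, and $W(\zeta)=0$ otherwise.

The key point is that, on every circle about the origin, $W$ is monotone along the same six arcs. Fix $r>0$ and apply \eqref{rot} to $\chi(x)=1/(1+rx)$. Wherever $W>0$, we get
\[
\frac d{d\theta}\log W(ru(\theta))=\frac{\kappa r^3\,\Delta(u(\theta))}{\prod_l(1+ru_l(\theta))}.
\]
For $\kappa>0$ the function $W$ is continuous and nonnegative. Hence $W(ru(\theta))$ is nondecreasing on each closed arc where $\Delta\ge0$, and nonincreasing on each closed arc where $\Delta\le0$. The same holds for $\kappa=0$ by taking the pointwise limit.

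In polar coordinates,
\[
g(y)=\frac c2\int_0^{2\pi}\langle y,u(\theta)\rangle^kR(\theta)\,d\theta,\qquad
R(\theta)=\int_0^\infty r^{k+1}\big[W(ru(\theta))-W(-ru(\theta))\big]dr .
\]
The function $R$ is continuous by dominated convergence. It is not identically zero, and $R(\theta+\pi)=-R(\theta)$. Since $\Delta$ is odd, $R$ is monotone on each of the six closed arcs. Every component of $\{R\ne0\}$ must therefore contain a zero of $\Delta$, so $R$ has at most six sign changes.

The rest is the cyclic variation diminishing principle (cf.\ P\'olya and Schoenberg \cite{PS}), which we prove in the form needed. On a half turn that starts at a point where $R\ne0$, the number $e$ of sign changes is odd, and $2e\le6$. So $e\in\{1,3\}$. Choose a linear form $\langle\eta_l,\cdot\rangle$ vanishing at each of these sign changes. After adjusting one sign, $R(\theta)\prod_{l=1}^e\langle\eta_l,u(\theta)\rangle\ge0$ for all $\theta$. As $k-e$ is even and nonnegative,
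\[
\partial_{\eta_1}\cdots\partial_{\eta_e}g(y)=\frac{c\,k!}{2(k-e)!}\int_0^{2\pi}\langle y,u(\theta)\rangle^{k-e}R(\theta)\prod_l\langle\eta_l,u(\theta)\rangle\,d\theta>0\qquad(y\ne0).
\]

A directional derivative, if it is not identically zero, lowers the number of real projective zeros of a binary form by at most one, counting multiplicity. To see this, take the direction to be $(1,0)$. The multiplicity of the zero at $(1,0)$ is unchanged, and Rolle's theorem applies on the line $\{(x,1)\}$. Hence $g$ has at most $e\le3$ real projective zeros, that is, at most six zeros on the circle. \qed

\section{Proof of the main theorems}\label{mainproof}

\subsection{Proof of Theorem \ref{main}}

Each $w_j$ has two levels and is thus an eigenvector, so part (1) is Lemma \ref{threshold}. For odd $m$, choose the sign of a robust eigenvector so that $\lambda>0$. Lemma \ref{rel} and Theorem \ref{land}(1) then give part (2).

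Let $m$ be even, and let $u$ be a robust eigenvector other than the $\pm w_j$. By Lemma \ref{rel} and Theorem \ref{land}(2), it lies on some $\A_{ij}$ and is a nondegenerate maximum along that arc. Suppose that $p_i,p_j\le p_*$. In the model with three weights, decrease $P_1$ and $P_3$ slightly and increase $P_2$ accordingly. By the implicit function theorem, the nondegenerate maximum persists in the open arc. This contradicts Lemma \ref{arc} and proves part (3). \qed

\begin{remark}\label{spurious}
The additional eigenvectors allowed by part (3) occur for every even $m$, every $n$ and every $\kappa$. Take $p_1=p_2=p<1/2$, and let $u$ be the unit vector along $e_1-e_2$. Then $\varphi_u$ is odd, so $u$ is an eigenvector. The middle level has weight $P_2=1-2p$. As $p\to1/2$, the quantities $c_l$ and $q(x_l)$ have finite nonzero limits, so \eqref{Q3} tends to $-\infty$. By \eqref{Q}, the tangent vectors supported on the middle level are $Q$-orthogonal to this direction, and $Q$ is negative on them. Thus $u$ is robust for $p$ near $1/2$. For $m=4$ we have $q\equiv1$, and $u$ is robust exactly when $p>1/3=p_*$.
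\end{remark}

\subsection{Proof of Theorem \ref{global}}

Write $u^{(\nu)}$ for the iterates. Steps 1 and 3 use standard arguments: monotonicity under convexity \cite{KR}, the \L ojasiewicz method \cite{AMA}, and the cone estimate from stable manifold theory.

\medskip\noindent\emph{Step 1: convergence.} On the sphere, $\|G(u)\|\ge\langle G(u),u\rangle=mF(u)>0$. Let $u^+=\Phi(u)$, and let $\operatorname{grad}F$ be the gradient on the sphere. Then $\|\operatorname{grad}F(u)\|\le\|G(u)\|\,\|u^+-u\|$. Convexity of $F$ gives
\begin{equation}\label{ascent}
F(u^+)-F(u)\ge\tfrac12\|G(u)\|\,\|u^+-u\|^2\ge\tfrac12\|\operatorname{grad}F(u)\|\,\|u^+-u\| .
\end{equation}
So $F(u^{(\nu)})$ increases to a limit $F_\infty$. Put $\varepsilon_\nu=F_\infty-F(u^{(\nu)})$. If some $\varepsilon_\nu$ is zero, the sequence is eventually constant.

Otherwise we use the \L ojasiewicz gradient inequality \cite{Loj}. For a real analytic function on a compact analytic manifold, it provides $C>0$ and $\vartheta\in(0,1)$ such that $|F-F_\infty|^\vartheta\le C\|\operatorname{grad}F\|$ wherever $|F-F_\infty|$ is small. For large $\nu$, concavity and \eqref{ascent} give
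\[
\varepsilon_\nu^{1-\vartheta}-\varepsilon_{\nu+1}^{1-\vartheta}\ge(1-\vartheta)\varepsilon_\nu^{-\vartheta}(\varepsilon_\nu-\varepsilon_{\nu+1})\ge\frac{1-\vartheta}{2C}\|u^{(\nu+1)}-u^{(\nu)}\| .
\]
The steps are summable, so the iterates converge to an eigenvector $u^*$.

\medskip\noindent\emph{Step 2: the possible limits.} For any indices $l,l'$,
\begin{equation}\label{gap}
u^+_l-u^+_{l'}=\frac{\varphi_u[u_l,u_{l'}]}{\|G(u)\|}\,(u_l-u_{l'}).
\end{equation}
By \eqref{pos}, strict inequalities between coordinates are preserved. So $i$ belongs to the top level of $u^*$, and $j$ to the bottom level.

Suppose that $\psi'(x)>0$ at the top value $x$ of $u^*$, and that the top level contains an index $l\ne i$. The gap $u_i^{(\nu)}-u_l^{(\nu)}$ is then positive and tends to zero. But by \eqref{gap} the ratio of consecutive gaps tends to $1+\psi'(x)/\lambda>1$, a contradiction. The same argument applies to the bottom level. By Lemma \ref{levels}(2), $u^*$ is $w_i$, or $-w_j$, or a point of $\A_{ij}$. In the last case it is the unique eigenvector $s_{ij}$ on that arc, given by Theorem \ref{land}.

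\medskip\noindent\emph{Step 3: the basin of $s_{ij}$ is null.} At $s_{ij}$, the operator $J$ is positive semidefinite and has an eigenvalue greater than one. Split the tangent space orthogonally as $E_+\oplus E_0$, where $J\succeq(1+4\eta)I$ on $E_+\ne0$ for some $\eta>0$, and $\|J\|\le1$ on $E_0$. In a chart centered at $s_{ij}$, take a closed ball on which the derivative of $\Phi$ is within $\eta$ of $J$.

Suppose two points of the ball differ by $\delta=\delta_++\delta_0$ with $\|\delta_0\|\le\|\delta_+\|$. The difference $\delta'$ of their images satisfies
\[
\|\delta_0'\|\le(1+2\eta)\|\delta_+\|\le\|\delta_+'\| .
\]
Iterating, we see that two distinct points whose orbits stay in the ball cannot differ by an element of $E_+$. The set of such points is closed, so it is null by Fubini's theorem.

The map $\Phi$ is real analytic on a connected sphere. Its differential at $w_1$ is the nonzero scalar $\varphi[b,b]/\varphi[a,b]$. Its critical set is therefore null, and preimages of null sets under $\Phi$ are null. The basin of $s_{ij}$ lies in a countable union of such preimages, so it is null. The starting vectors with two equal coordinates also form a null set, and the theorem follows. \qed

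\subsection{Proof of Theorem \ref{complex}}

By Corollary \ref{cor}, it suffices to show that a robust complex eigenvector is a multiple of a real vector. Suppose that $u$ is robust and is not such a multiple.

Put $d=m-1$. We use the complexified coordinates with $p_i=1/n$ and $\kappa=0$. Then
\[
\sum_iu_i=0,\qquad u_i^d=\lambda u_i+\beta,\qquad\lambda\ne0 .
\]
Let $x_1,\dots,x_k$ be the distinct values of $u$, with multiplicities $n_1,\dots,n_k$. A vector with two values and sum zero is a multiple of a real vector. Hence $3\le k\le d$. The operator
\[
A=\Big(I-\frac1n\one\one^\T\Big)\operatorname{diag}\big(d\,u_i^{d-1}/\lambda\big)
\]
maps $\C^n$ into the hyperplane $\HH_\C$ of vectors with sum zero, and $Au=du$. Robustness says that all eigenvalues of $A$ on $\HH_\C/\C u$ have modulus less than one.

Suppose that $\beta=0$. Then $A$ acts as multiplication by $d$ on the vectors of $\HH_\C$ whose support lies in that of $u$. This support has at least three elements, since otherwise $u$ is a multiple of some $e_i-e_j$. So $d$ is an eigenvalue on the quotient, which is impossible.

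Thus $\beta\ne0$, and every $x_l$ is nonzero. Put $s_l=-\beta/(\lambda x_l)$. Then
\[
d\,x_l^{d-1}/\lambda=d(1-s_l),\qquad s_l^{d-1}(1-s_l)=K:=(-\beta/\lambda)^{d-1}/\lambda\ne0,\qquad\sum_{l\le k}\frac{n_l}{s_l}=0 .
\]
Complete $s_1,\dots,s_k$ to the list $s_1,\dots,s_d$ of all roots of $s^d-s^{d-1}+K$, with multiplicity. Since $d\ge3$, Vieta's formulas give $\sum_{l\le d}s_l=1$ and $\sum_{l\le d}1/s_l=0$.

Write $\xi_l=\operatorname{Re}s_l$ and $r_l=|s_l|^2$. Taking absolute values in the equation for $s_l$ gives
\[
2\xi_l=1+r_l-|K|^2r_l^{1-d}.
\]
The right side is a strictly increasing function of $r_l>0$ with one zero $r_0$. Hence $\xi_l(1-r_0/r_l)\ge0$ for every $l\le d$. By Vieta's formulas, these $d$ numbers sum to one. Dropping those with $l>k$ leaves
\begin{equation}\label{sub}
\sum_{l\le k}\xi_l\le1+r_0\sum_{l\le k}\frac{\xi_l}{r_l}=1-r_0\sum_{l\le k}(n_l-1)\frac{\xi_l}{r_l}.
\end{equation}

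If $n_l\ge2$, take two indices $i,j$ in that level. Then $e_i-e_j$ is an eigenvector of $A$ with eigenvalue $d(1-s_l)$, and it is not a multiple of $u$. Robustness forces
\begin{equation}\label{rep}
\xi_l>1-1/d\qquad\text{whenever }n_l\ge2 .
\end{equation}
So \eqref{sub} gives $\sum_{l\le k}\xi_l\le1$. Using \eqref{rep} again,
\begin{align*}
T:=\sum_{l\le k}\Big(1-\frac{n_l}n\Big)\xi_l&=\frac{n-1}n\sum_{l\le k}\xi_l-\frac1n\sum_{l\le k}(n_l-1)\xi_l\\
&\le\frac{(k-1)+(n-k)/d}{n}\le1-\frac1d .
\end{align*}
The last step uses $k-1\le k(1-1/d)$ and $1/d\le1-1/d$.

Let $V$ be the $k$-dimensional space of vectors that are constant on each level. In the basis of indicator vectors, $A|_V$ has diagonal entries $d(1-s_l)(1-n_l/n)$. Since $A$ maps $V$ into $V\cap\HH_\C$, it has the same trace on these two spaces. Its trace on $(V\cap\HH_\C)/\C u$ therefore has real part
\[
d(k-1)-dT-d\ \ge\ d(k-2)-(d-1)\ \ge\ k-2 .
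\]
This quotient is an invariant subspace of $\HH_\C/\C u$ of dimension $k-2\ge1$. So some eigenvalue has real part at least one, which contradicts robustness. \qed

\section{Conclusion and future work}\label{future}

The classification of \cite{Wang} holds for every symmetric Dirichlet distribution, with the same three exceptions. For unequal parameters it holds exactly when all weights are below $p_*(m,\kappa)$. In that range and in even order, the power method reaches a vertex direction from almost every start. For the regular simplex tensor, the classification also holds over $\C$.

Three questions are not settled here. The first is convergence from almost every start in odd order. Convergence from every start fails there. Indeed, for $m=3$, equal weights and odd $n$, the iterates of $(\cos(\theta+2\pi l/n))_l$ are a fixed multiple of $(\cos 2^\nu(\theta+2\pi l/n))_l$, and these do not converge for $\theta=2\pi/7$. The second is to count the additional robust eigenvectors in even order when a weight exceeds $p_*$, which Theorem \ref{main} only locates. The third is to extend Theorem \ref{complex} to $\kappa>0$, where $\psi$ is in general no longer a trinomial.

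\end{document}
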